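# Metropolis and Gibbs samplers with independently prescribed mixing profiles near the Erdős–Rényi random graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Erdős–Rényi distribution on the hypercube, the Metropolis and Gibbs samplers are the same chain up to laziness, and this chain has cutoff. We show that an arbitrarily small mean-field perturbation can make their convergence curves unrelated. Take any two non-increasing submultiplicative functions that decay from one to zero. We construct one unimodal target, with a fixed polynomial Hamiltonian in two edge densities, for which the total variation distances of the two samplers follow these functions to any prescribed accuracy. The time scale is of order $n\log n$ and both relaxation times are $O(n)$. Submultiplicativity is a necessary restriction. In particular, Peres's product condition does not imply cutoff for mean-field spin systems. Either sampler can have cutoff while the other has none and is slower by any given factor. The mechanism is a tree of saddle connections in the limiting flow. We also prove that cutoff holds in a single-well landscape when all connections are transversal.

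## 1. Introduction

This paper compares two standard chains for sampling from a positive distribution $\pi$ on $\mathcal X=\{0,1\}^n$. A step of either chain selects a coordinate of the current state $x$ uniformly at random. Let $x'$ be $x$ with that coordinate flipped. The chain moves to $x'$ with probability $A(\log(\pi(x')/\pi(x)))$ and otherwise stays. The choices
$$A_M(h)=\tfrac12\min\{1,e^h\},\qquad A_G(h)=\frac1{1+e^{-h}}$$
give the lazy *Metropolis algorithm* and the *Gibbs sampler*. Both are reversible and have non-negative spectrum. Since $A_M\le A_G\le2A_M$, their relaxation times $t_{\rm rel}=1/(1-\lambda_2)$ differ by at most a factor of two, and the samplers are often treated as interchangeable.

Write
$$d_n(t)=\max_x\|P^t(x,\cdot)-\pi\|_{TV},\qquad t_{\rm mix}(\eta)=\min\{t:d_n(t)\le\eta\},\qquad t_{\rm mix}=t_{\rm mix}(1/4).$$
A sequence of chains has *cutoff* if $t_{\rm mix}(\eta)/t_{\rm mix}(1-\eta)\to1$ for every $\eta\in(0,1)$. The *product condition* $t_{\rm rel}=o(t_{\rm mix})$ is necessary for cutoff [16, Chapter 18]. Peres proposed that it is also sufficient for natural chains.

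What can the graph of $d_n$ look like under the product condition? There is one elementary constraint. Split $P^s(x,\cdot)$ into its minimum with $\pi$ and a remainder. The first part has density at most one with respect to $\pi$, so it relaxes at the spectral rate. The remainder has mass at most $d_n(s)$. Therefore
$$d_n(s+t)\le d_n(s)\,d_n(t)+\lambda_2^{\,t}.\tag{1}$$
On time scales much longer than $t_{\rm rel}$ the last term disappears.

Accordingly, a **profile** is a non-increasing function $\Psi:[0,\infty)\to[0,1]$ with
$$\Psi(0)=1,\qquad \lim_{t\to\infty}\Psi(t)=0,\qquad \Psi(s+t)\le\Psi(s)\Psi(t).$$
We put $\Psi(t)=1$ for $t<0$. Cutoff corresponds to $\mathbf 1_{[0,1)}$. Other examples are $e^{-t}$, $e^{-t^2}$ and $(1-t)_+$. Our main result is that (1) is the only constraint, even when both samplers are run on the same nearly product target.

## 2. The block model

Think of the coordinates as the potential edges of a graph. Divide them into $d$ blocks of sizes $n_i=a_in+O(1)$, where the $a_i>0$ are fixed. Let $u(x)\in I=[0,1]^d$ list the fractions of ones in the blocks. For a smooth function $H$ on $I$ that does not depend on $n$, set
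$$\pi(x)\propto e^{nH(u(x))},\qquad h_i=\partial_iH/a_i .$$
Whenever the Metropolis algorithm is considered, we assume $h_i<0$ on $I$. Then $\pi$ is unimodal, with mode at the empty graph. The Erdős–Rényi model with edge odds $\theta$ is the case $h_i\equiv\log\theta$.

The *free energy* is
$$F(u)=\sum_ia_i\big(u_i\log u_i+(1-u_i)\log(1-u_i)\big)-H(u).$$
We say that $F$ has a *single well* if its critical points are non-degenerate and exactly one of them, $p_0$, is a local minimum.

For the Erdős–Rényi model, cutoff was proved by Diaconis and Ram [6]. Barta [4] gave a proof by projection and coupling, in the hope of reaching less symmetric targets. He also observed that the two samplers coincide for this model up to laziness. Cutoff is known at high temperature for the Curie–Weiss model [15] and its block versions [22]. Jonasson [11] gives a spectral formula for the mixing constant of mean-field block measures. For starting points in the basin of a stable equilibrium, there are general cutoff theorems for jump processes [2] and diffusions [3]. In these results the cutoff time is governed by the approach to the stable equilibrium.

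The product condition implies cutoff for birth-and-death chains [7], but not for all reversible chains: see the examples of Aldous and Pak in [16], and [14]. Mixing times and cutoff can be sensitive to small changes of edge weights [8, 10], and the shape inside a cutoff window can be arbitrary [21]. These examples use graphs or rates designed separately for each $n$. As Pedrotti and Salez [18] recall, the counterexamples to Peres's proposal are widely regarded as pathological. The targets below are spin systems with a fixed polynomial Hamiltonian.

**Theorem 1.** *Let $\theta\in(0,1)$ and $\delta>0$, and let $\Psi_M,\Psi_G$ be any two profiles. Take two blocks with $a_1=a_2=1/2$. There are a polynomial $H$ and a constant $\Theta>0$ such that:*

*(a) $h_i<0$ and $|h_i-\log\theta|\le\delta$ on $I$;*

*(b) both samplers have $t_{\rm rel}=O(n)$;*

*(c) for $*\in\{M,G\}$ and every $t\ge0$,*
$$\Psi_*(t+\delta)-\delta\le\liminf_{n\to\infty}d_n^*(\lfloor t\Theta n\log n\rfloor)\le\limsup_{n\to\infty}d_n^*(\lfloor t\Theta n\log n\rfloor)\le\Psi_*(t-\delta).$$

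The error $\delta$ can be removed by letting $H$ vary slowly with $n$ (Section 7). We give no bound on $\Theta$ or on the degree of $H$.

Each sampler has a limiting flow on $I$, given in (2) below. The flow is *Morse–Smale* if the stable and unstable manifolds of the critical points of $F$ meet transversally. Our examples violate this condition, and the next result shows that some violation is needed.

**Theorem 2.** *Fix $d$ and either sampler. Suppose that $F$ has a single well and that the flow is Morse–Smale. Then the chain has cutoff at time $nT(n^{-1/2})\asymp n\log n$, where $T$ is the deterministic quantity (7). The Hamiltonians with non-degenerate critical points and Morse–Smale flow form an open dense subset of the admissible ones in $C^\infty(I)$.*

**Corollary 3.** *For every $K$ there is a unimodal target with a fixed polynomial Hamiltonian on two blocks for which the following holds. The Gibbs sampler has cutoff. The Metropolis algorithm satisfies the product condition but has no cutoff. For large $n$, $t_{\rm mix}^M\ge Kt_{\rm mix}^G$. The same is true with the samplers interchanged.*

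Several ingredients are borrowed. The projection that remembers the starting state is from [15, 4], and the fluid limit is Kurtz's [13]. Escape from a saddle was analysed for diffusions by Kifer [12], and random choices along saddle connections by Bakhtin [1]. Section 6 adapts Mañé's characterization of transversality [17], Lipschitz shadowing [19] and Yomdin's rescaling argument [23]. We prove the versions that we need.

## 3. Upper bound

From now on $F$ has a single well. Put
$$\varepsilon=n^{-1/2},\qquad L=\log(1/\varepsilon).$$
Time is measured in *sweeps* of $n$ steps, and $D_n(t)=d_n(\lfloor nt\rfloor)$. Constants $c,C$ may depend on $H$, but not on $n$ or the starting state. An event is *overwhelming* if its complement has probability $O(n^{-K})$ for every $K$. All time horizons are at most $L^2$ sweeps.

### 3.1. Properties of the projection

The process $U_t=u(X_{\lfloor nt\rfloor})$ is Markov. Let $\alpha_i=A(h_i)$ and $\beta_i=A(-h_i)$, which are smooth and positive on $I$. In one step, coordinate $i$ moves up by $1/n_i$ with probability $a_i(1-u_i)\alpha_i+O(1/n)$, and down with probability $a_iu_i\beta_i+O(1/n)$. The holding probability is at least $c$. Hence
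$$U_t=U_0+\int_0^tb(U_s)\,ds+M_t+O\Big(\frac{1+t}n\Big),$$
where $M$ is a martingale with increments $O(1/n)$ and
$$b_i=(1-u_i)\alpha_i-u_i\beta_i=\beta_iu_i\big(e^{-\partial_iF/a_i}-1\big).\tag{2}$$

Let $\varphi_t$ be the flow of $b$, and let $f=\varphi_1$. The field points strictly inward on $\partial I$, so $f(I)$ lies in the interior of some cube $I_0=[c,1-c]^d$. By (2), $F$ decreases strictly along non-constant orbits. At a critical point $p$,
$$Db(p)=-\operatorname{diag}(\beta_iu_i/a_i)\operatorname{Hess}F(p).\tag{3}$$
This matrix is self-adjoint for a suitable inner product. We write $\mu_p$ for its largest eigenvalue, which is positive if $p\ne p_0$.

To recover the distance on $\mathcal X$, suppose that $X_0=x$ with $u(x)\in I_0$. Split each block into the sites where $x$ is one and those where it is zero. The densities of ones in the resulting $2d$ blocks form a chain of the same kind, with block proportions bounded below. We call it the *refined chain*.

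Both $P^t(x,\cdot)$ and $\pi$ are invariant under permutations within the refined blocks. Their distance is therefore the distance of the refined chain from its stationary law.

As coordinates for the refined chain we use $U$ and the differences $W_i$ between the two densities within block $i$. Thus $W_i=1$ at time zero. The drift of $W_i$ is $-r_i(U)W_i$, where $r_i=\alpha_i+\beta_i$. The time-one map of the refined flow is
$$(u,w)\mapsto\big(f(u),(G_i(u)w_i)_i\big),\qquad G_i(u)=\exp\Big(-\int_0^1r_i(\varphi_su)\,ds\Big)\le e^{-c}.\tag{4}$$
Let $\lambda>0$ be the smallest of the numbers $r_i(p_0)$ and the absolute values of the eigenvalues of $Db(p_0)$.

### 3.2. Coupling

We couple the projected chains from all starting points. At each step they use the same block and the same uniform variable on $[0,1]$. An interval at the left end triggers the upward move, and an interval at the right end triggers the downward move. Two copies then move differently with probability at most $C|U-U'|+C/n$. Put $e_k=U_{k+1}-f(U_k)$.

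**Proposition 4.** *The following hold for $U$, and uniformly for the refined chains.*

*(i) With overwhelming probability, $\sup_{t\le1}|U_t-\varphi_tU_0|\le L\varepsilon$.*

*(ii) If $|U_0-U_0'|\le\varepsilon^{1/2}$, then $|e_0-e_0'|\le\varepsilon^{6/5}$ with overwhelming probability.*

*(iii) For $U_0,U_0'$ in a fixed compact subset of the open cube, the laws of $U_1$ and $U_1'$ are at total variation distance at most $CL|U_0-U_0'|/\varepsilon+C/n$.*

**Proof.** By Freedman's inequality [9], a martingale with increments at most $a$ and predictable variance at most $v$ ever exceeds $z$ in absolute value with probability at most $2\exp(-z^2/(2v+2az))$. Together with Gronwall's inequality, this gives (i).

For (ii), let $R_t=U_t-\varphi_tU_0$. On the event in (i),
$$R_t=\int_0^tDb(\varphi_sU_0)R_s\,ds+M_t+O(L^2\varepsilon^2),$$
and likewise for $R'$. Stop the two copies if their distance exceeds $C\varepsilon^{1/2}$, which by (i) has negligible probability. The stopped martingale $M-M'$ has predictable variance $O(\varepsilon^{5/2})$, so it is at most $L\varepsilon^{5/4}$ with overwhelming probability. The two matrices $Db$ differ by $O(\varepsilon^{1/2})$. Subtracting the equations and applying Gronwall's inequality gives $|R_1-R_1'|\le CL\varepsilon^{5/4}$.

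For (iii), write $U_0'-U_0$ as a sum of $N\le Cn|U_0-U_0'|$ lattice steps. We may assume $1\le N\le\sqrt n$. Let $Y=U+Z$, where $Z$ starts at $U_0'-U_0$ and loses these lattice steps one at a time. When $j$ of them remain, one is removed with probability $4Lj/n$. We take this probability out of the holding probability of $U$, so the law of $U$ is unchanged. After one sweep, $Z=0$ except with probability $Ne^{-4L}\le1/n$.

The process $Y$ makes nearest-neighbour moves. Its conditional transition probabilities differ from those of the chain at the point $Y$ by at most $CLN/n$. By (i), $Y$ stays with overwhelming probability in a compact region where all $2d+1$ transition probabilities are at least $c$. If it leaves, continue it as the true chain. The relative entropy of its path with respect to the chain started at $U_0'$ is then at most $Cn(LN/n)^2$. Pinsker's inequality finishes the proof. $\Box$

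We discard the negligible event that $|e_k|>L\varepsilon$ for some $k\le L^2$, and do the same for the refined chain.

**Proposition 5.** *There is a neighbourhood $N_0$ of $p_0$ that, once entered, is not left at integer times. Moreover:*

*(i) Under $\pi$, we have $|U-p_0|+|W|\le CL\varepsilon$ with overwhelming probability.*

*(ii) If $u(X_0)\in N_0$, the distance to $\pi$ after $3L/\lambda$ sweeps is at most $n^{-c}$.*

*(iii) Let $0<\kappa\le1/10$. A refined chain with $|U-p_0|+|W|\le\varepsilon^{1-\kappa}$ is within $o(1)$ of stationarity after $C\kappa L$ further sweeps. Here $C$ does not depend on $\kappa$.*

**Proof.** The point $p_0$ is the global minimum of $F$, and $F-F(p_0)\ge c|u-p_0|^2$. Stirling's formula gives the bound on $U$ in (i). Hoeffding's inequality for sampling without replacement gives the bound on $W$.

Near $(p_0,0)$, the map (4) contracts an adapted norm by the factor $e^{-\lambda/2}$. Let $N_0$ be a small ball for such a norm in the $u$-variables. From $N_0$, the refined chain reaches the contraction region in $O(1)$ sweeps. Couple it with a stationary copy, and let $\Delta_k$ be the distance between them. Then
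$$\Delta_{k+1}\le e^{-\lambda/2}\Delta_k+CL\varepsilon .$$
Once $\Delta_k\le c\varepsilon^{1/2}$, Proposition 4(ii) replaces the last term by $C\varepsilon^{6/5}$. So the distance falls to $\varepsilon^{11/10}$ in $2.2L/\lambda+O(1)$ sweeps. It falls from $C\varepsilon^{1-\kappa}$ to $\varepsilon^{1+\kappa}$ in $C\kappa L$ sweeps. Proposition 4(iii) now gives both claims. $\Box$

### 3.3. Burn-in

**Proposition 6.** *Let $p\ne p_0$ be critical and let $\delta>0$. For every sufficiently small neighbourhood $N_p$ of $p$, and every starting point,*
$$\mathbb P\{U_k\in N_p\text{ for all integers }0\le k\le(1+\delta)L/\mu_p\}\le n^{-c}.$$

**Proof.** Use the inner product for which $Db(p)$ is self-adjoint. Let $\Pi$ be the projection onto its top eigenspace, and let $\mathcal C=\{v:|\Pi v|\ge|v-\Pi v|\}$. Choose $\eta>0$ and $0<\kappa<1/5$ with $(1-\eta)(1+\delta)>1+\kappa$. If $v\in\mathcal C$ and $|v'-Df(p)v|$ is a sufficiently small multiple of $|v|$, then $v'\in\mathcal C$ and $|\Pi v'|\ge e^{(1-\eta)\mu_p}|\Pi v|$.

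Start $J=\lfloor\varepsilon^{-\kappa/2}\rfloor$ coupled copies at lattice points spaced $\varepsilon^{1+\kappa}$ apart, up to rounding, along a top eigenvector. Let the first start at $U_0\in N_p$. When two copies differ by $v$ with $|v|\ge c\varepsilon^{1+\kappa}$, parts (i) and (ii) of Proposition 4 give $|e_k-e_k'|=o(|v|)$. So while both are near $p$, their difference stays in $\mathcal C$ and grows at rate at least $(1-\eta)\mu_p$.

Consequently, with overwhelming probability at most one copy lies in $N_p$ at all integer times in $[1,(1+\delta)L/\mu_p]$. By Proposition 4(iii), the probabilities of this event for the different copies differ by at most $CL\varepsilon^{\kappa/2}$. Each is therefore at most $2/J+CL\varepsilon^{\kappa/2}$. $\Box$

**Proposition 7.** *Given small disjoint neighbourhoods $N_p$ of the critical points, there are smaller neighbourhoods $N_p'$ and a constant $K$ with the following properties. The sequence $(U_k)$ lies outside $\bigcup_pN_p'$ at most $K$ times. Between two visits to $N_p'$ it stays in $N_p$. Consequently $D_n(CL)\le n^{-c}$ and $t_{\rm rel}=O(n)$.*

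**Proof.** Shrink the $N_p$ so that the sequence cannot jump from one to another. Outside their union, $F(f(u))\le F(u)-c_1$ for some $c_1>0$. Everywhere, $F(f(u))\le F(u)$. The errors $e_k$ change $F$ by $O(L^3\varepsilon)=o(1)$ in total. Choose $N_p'$ so that $F$ oscillates on it by less than $c_1/2$. This gives the second property. The first holds because $F$ also drops by a fixed amount at each time spent outside $\bigcup_pN_p'$.

Apply Proposition 6 at the first visit to each $N_p'$. The chain reaches $N_0$ within $CL$ sweeps with probability $1-n^{-c}$, and Proposition 5(ii) then bounds $D_n$. The bound on $t_{\rm rel}$ follows from $\lambda_2^t\le2d_n(t)$. $\Box$

## 4. Networks of saddles

In this section $d=2$. The critical points other than $p_0$ are sources and saddles. A saddle $p$ has eigenvalues $\mu_p$ and $-\nu_p$, and we assume $\nu_p\ge4\mu_p$. Its unstable manifold consists of $p$ and two orbits, called its *branches*. Each branch converges to a lower saddle or to $p_0$.

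Consider the random walk that starts at $p$, follows one of the two branches with probability $1/2$ each, and continues in this way until it reaches $p_0$. Let $S_p$ be the sum of $1/\mu_q$ over the saddles $q$ that it visits, including $p$. Put $S_{p_0}=0$ and
$$\Phi(t)=\max_p\mathbb P\{S_p>t\},$$
$$R=1+\frac3\lambda+\max_{p\text{ saddle}}\frac1{\mu_p}+\sum_{p\text{ source}}\frac2{\mu_p}+\sum_{p\text{ saddle}}\Big(\frac2{\nu_p}+1\Big).$$

**Proposition 8.** *For every $t\ge0$,*
$$\Phi(t+R)\le\liminf_nD_n(tL)\le\limsup_nD_n(tL)\le\Phi(t-R).$$

We first describe the passage from one saddle to the next. Near a saddle $p$, choose smooth coordinates $(y^+,y^-)$ whose axes are the local unstable and stable manifolds. Let $N_p$ be a small box in these coordinates. While the chain is in $N_p$,
$$y^+_{k+1}=e^{\mu_p(1\pm\eta)}y_k^++O(L\varepsilon),\qquad y^-_{k+1}=e^{-\nu_p(1\pm\eta)}y_k^-+O(L\varepsilon),\tag{5}$$
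where $\eta$ can be made arbitrarily small by shrinking the box. Two facts follow.

* After $2L/\nu_p$ sweeps in $N_p$, we have $|y^-|\le L^2\varepsilon$ for the rest of the stay.
* Once $|y^+|\ge L^2\varepsilon$, this coordinate keeps its sign and grows at rate $\mu_p(1\pm2\eta)$ until the chain leaves $N_p$.

Fix a small $\kappa>0$. We say that the chain is *launched* from $p$ at an integer time if it is in $N_p$ and
$$|y^-|\le L^2\varepsilon,\qquad\varepsilon^\kappa\le|y^+|\le\varepsilon^{\kappa/2}.$$
The sign of $y^+$ specifies the branch of the launch.

**Proposition 9.** *Let $0<\delta<1/2$, and take the boxes and then $\kappa$ small enough. Suppose that the chain is launched on a branch $\gamma$. The following hold uniformly in the launch position.*

*(i) If $\gamma$ converges to $p_0$, the chain enters $N_0$ within $\delta L$ sweeps with probability $1-o(1)$.*

*(ii) If $\gamma$ converges to a saddle $q$, then with probability $1-o(1)$ the chain is launched from $q$ after $(1\pm\delta)L/\mu_q$ sweeps. Each branch of $q$ is chosen with probability $1/2+o(1)$.*

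**Proof.** Fix a parametrization of the orbit $\gamma$. The launch position is within $CL^2\varepsilon$ of a point $\gamma(-s)$ with $c\kappa L\le s\le C\kappa L$. Relabel the launch time as $-s$, and let $t_1=-s+\lfloor2s\rfloor$. By Proposition 4(i) and Gronwall's inequality,
$$|U_t-\gamma(t)|\le\varepsilon^{1-C\kappa}\le\varepsilon^{3/4},\qquad-s\le t\le t_1 .$$
This proves (i).

For (ii), let $\xi$ be a non-zero solution of the adjoint equation $\dot\xi=-Db(\gamma)^{\mathsf T}\xi$ with $\xi\cdot\dot\gamma=0$. Near the saddle $p$ of departure, $\xi$ is a multiple of $dy^-$, and it decays exponentially as $t\to-\infty$. Near $q$ it equals $\xi_+(t)\,dy^+$, where $\xi_+$ has constant sign and decays exponentially as $t\to+\infty$.

The linear terms cancel in the evolution of $\xi\cdot(U-\gamma)$. Hence
$$\xi(t_1)\cdot(U_{t_1}-\gamma(t_1))=\xi(-s)\cdot(U_{-s}-\gamma(-s))+\int_{-s}^{t_1}\xi\cdot dM+O(L\varepsilon^{3/2}).$$
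The first term on the right is $o(\varepsilon)$, because $|\xi(-s)|\le Ce^{-cs}$. The martingale has increments $O(\varepsilon^2)$. Its predictable variance is $\varepsilon^2(\sigma^2+o(1))$, where
$$\sigma^2=\int_{\mathbb R}\xi^{\mathsf T}\Sigma(\gamma)\xi\,dt\in(0,\infty).$$
Here $\Sigma(u)$ is the limiting covariance matrix of $n$ times one step from $u$, which is positive definite. By the martingale central limit theorem, the left side divided by $\varepsilon$ converges in law to $N(0,\sigma^2)$.

The coordinate $y^+$ at $q$ vanishes on $\gamma$. So $y^+(U_{t_1})$ equals that left side divided by $\xi_+(t_1)$, up to an error $O(\varepsilon^{3/2})$. Therefore, with probability $1-o(1)$,
$$L^2\varepsilon\le|y^+(U_{t_1})|\le\varepsilon^{1-C\kappa},$$
and each sign has probability $1/2+o(1)$. By (5), $|y^+|$ reaches $\varepsilon^\kappa$ at the stated time without changing sign. Since $\nu_q\ge4\mu_q$, we have $|y^-|\le L^2\varepsilon$ by then. $\Box$

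**Proof of Proposition 8.** Take $\delta$ so small that the timing errors from Propositions 6 and 9, summed over all saddles, are below $L/2$. By the Markov property, the successive launches after a given launch converge in law to the random walk above.

For the lower bound, choose $p$ attaining $\Phi(t+R)$, which we may assume positive. Since $R\ge1+1/\mu_p$, one of its branches ends at a point $q$ with $\mathbb P\{S_q>t+1\}\ge\Phi(t+R)$. Start the chain in a launch position on that branch. With probability at least $\Phi(t+R)-o(1)$, a launch occurs after time $tL+1$. On that event $U_{\lceil tL\rceil}\notin N_0$, because $N_0$ is not left once entered. But $\pi\{u\in N_0\}\to1$.

For the upper bound, start anywhere. Call the interval between the first and last visits to $N_p'$ the *stay* at $p$. By Propositions 6 and 7, each stay at a point $p\neq p_0$ lasts at most $(1+\delta)L/\mu_p$ with probability $1-o(1)$. Only $K$ sweeps lie outside the stays.

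A stay at a saddle that is longer than $(2/\nu_p+1)L$ contains a launch. Indeed, after $2L/\nu_p$ sweeps we have $|y^-|\le L^2\varepsilon$. At that time $|y^+|\le\varepsilon^{\kappa/2}$, since otherwise the chain would leave $N_p$ within $\kappa L/\mu_p<L/2$ sweeps. The first time from then on with $|y^+|\ge\varepsilon^\kappa$ is a launch.

Thus every saddle stay completed before the first launch is short. If there is a launch, let $q$ be the endpoint of the first launch branch. Otherwise put $q=p_0$. Up to $o(1)$ in probability, the time to reach $N_0$ is stochastically at most $(S_q+R-3/\lambda)L$. Proposition 5(ii) completes the proof. $\Box$

## 5. Metropolis vs. Gibbs

By (2), the two flows have the same critical points and decrease the same function $F$. Their fields are related by
$$b_i^M=\tfrac12(1+e^{h_i})\,b_i^G.\tag{6}$$
Where $h_1\ne h_2$, the directions of motion generally differ. We use this to give each flow its own network.

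### 5.1. Moving an orbit

For both samplers, $b_i$ is a function of $u_i$ and $h_i$ with $\partial b_i/\partial h_i>0$. So replacing $H$ by $H+sg$ changes $b$ by $sB\nabla g+O(s^2)$, where $B(u)$ is a positive diagonal matrix.

Let $\gamma$ be a non-constant orbit, and let $\xi\neq0$ be an adjoint solution with $\xi\cdot\dot\gamma=0$. By variation of constants, the first-order displacement of the orbit, measured by $\xi$, is the Melnikov integral
$$\mathcal M(g)=\int\xi\cdot B\nabla g(\gamma(t))\,dt .$$
In any neighbourhood of any point of $\gamma$, we can support a function $g$ with $\mathcal M(g)>0$. Take $g$ to vanish on $\gamma$, with gradient along $\gamma$ equal to $\xi$ times a non-negative bump function. This observation holds in every dimension.

### 5.2. Prescribing two trees

**Proposition 10.** *Let $\mathcal T_M$ and $\mathcal T_G$ be disjoint finite rooted trees, possibly empty, in which every vertex has at most two children. Fix $\theta\in(0,1)$ and $\delta>0$. There is a constant $R_0$ such that the following holds for all small $\mu>0$ and all $\eta>0$. There is a polynomial $H$ satisfying Theorem 1(a), whose free energy has a single well and one saddle for each vertex. For the flow of each sampler $*$:*

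*(i) the branches that converge to saddles are exactly the edges of $\mathcal T_*$, directed from parent to child;*

*(ii) $|\mu/\mu_v-1|\le\eta$ for $v\in\mathcal T_*$, and every saddle has $\nu_v\ge4\mu_v$ and $\mu_v\ge\mu/3$;*

*(iii) $R\le3/\mu+R_0$.*

**Proof.** Start from the Erdős–Rényi Hamiltonian $H_0=\frac12(u_1+u_2)\log\theta$. Its free energy $F_0$ is strictly convex, with minimum $p_0$. Since $F$ and $H$ determine each other, we may describe modifications of $F$.

*Step 1: the saddles.* Choose a smooth function $\omega$ that is positive exactly on $(-1,1)$ and zero elsewhere. We require that $\omega'=-1$ at exactly two points $z_1<z_2$, with $\omega''(z_1)<0<\omega''(z_2)$. For $0<s\le1$, choose a smooth even function $\chi_s$ supported on $[-1,1]$ with
$$\chi_s(0)=1,\qquad\chi_s''(0)=-s,\qquad-3\le\chi_s'<0\ \text{ on }(0,1).$$
The function $y_2+\chi_s(y_1)\omega(y_2)$ has exactly two critical points: a maximum at $(0,z_1)$ and a saddle at $(0,z_2)$. Its Hessians there are $\operatorname{diag}(-s\omega(z_j),\omega''(z_j))$.

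This function increases along the vertical ray going up from the saddle. It decreases along the two horizontal rays until they approach the sides of the box $[-1,1]^2$. There $\chi_s$ is small, so the rays can be bent downward and the function keeps decreasing.

Draw the two trees side by side, giving each vertex $v$ a box of side two with centre $(c_v,c_v')$. Place the children below their parent. Space the boxes so that the edges can be drawn as disjoint descending curves that avoid the other boxes. Each edge runs from a side of the parent's box to the top of the child's box, and two siblings use different sides. Put
$$\Gamma(y)=y_2+\sum_v\chi_{s_v}(y_1-c_v)\,\omega(y_2-c_v').$$
Using the rays just described, each edge becomes an arc from saddle to saddle on which $\Gamma$ has negative derivative.

Now take $u_*\ne p_0$ close to $p_0$. Let $\iota=|\nabla F_0(u_*)|$, and let $e$ be a unit tangent to the level curve of $F_0$ at $u_*$. Use the local coordinates
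$$y_1=\iota\,e\cdot(u-u_*)/\rho,\qquad y_2=(F_0(u)-F_0(u_*))/\rho .$$
For small $\rho$ the drawing fits in this chart and avoids $p_0$. Set $F=F_0(u_*)+\rho\Gamma$ on the drawing and $F=F_0$ elsewhere. Then $F$ has a single well, and $|\nabla F|\le C\iota$ on the drawing, with $C$ independent of the $s_v$ and of $u_*$.

The next step preserves a bound of this form. Since $h_i=\log(u_i/(1-u_i))-2\partial_iF$, we can fix $u_*$ so close to $p_0$ that Theorem 1(a) holds with room to spare. We also fix $\rho$.

By (3), as $s_v\to0$ the unstable eigenvalue at the saddle $v$ tends to zero. Its stable eigenvalue stays away from zero, and so does the top eigenvalue at the neighbouring source. For $v\in\mathcal T_*$, choose $s_v$ so that $\mu_v=\mu$ for the sampler $*$. By (6), the diagonal matrices in (3) for the two samplers are within a factor of two. The Rayleigh quotient shows that their unstable eigenvalues are too. This gives (ii) and (iii) for small $\mu$, with room to spare.

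*Step 2: turning the edges into orbits.* Consider an edge of $\mathcal T_*$. Near each endpoint, it lies in a sector of $\{F<F(v)\}$ or $\{F>F(v)\}$. That sector also contains a separatrix of the flow $b^*$. Using $F$ as one coordinate in the sector, splice the edge into this separatrix while keeping it strictly descending. The edge is now an orbit near both ends.

We also arrange that, at some point $z$ of the edge outside all boxes, its tangent is not parallel to $b^*$, to an axis of the $u$-plane, or to $(1,-1)$.

Let $\mathbf t$ be the unit tangent at a point $u$ of the edge, and let $\mathbf n$ be the unit normal. The velocity $b_i^*$ vanishes when $\partial_iF=0$. Its derivative with respect to $\partial_iF$ lies in $[-C,-1/C]$. So for small $\sigma\ge0$ there is a unique gradient $P(\sigma)$ that produces the velocity $\sigma\mathbf t$ at $u$, and
$$\frac{d}{d\sigma}\,\mathbf t\cdot P(\sigma)\in[-C,-1/C].$$
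Hence there is a unique small $\sigma>0$ with $\mathbf t\cdot P(\sigma)=\mathbf t\cdot\nabla F$. For this value, $P(\sigma)=\nabla F+q\mathbf n$ with $|q|\le C|\nabla F|$. The function $q$ is smooth along the edge and vanishes near its ends.

In a thin tube around the edge, add to $F$ the product of $q$, the signed distance to the edge, and a cutoff function in the normal direction. The edge is now an orbit of $b^*$. The derivative of $F$ along the tube changes by a quantity that tends to zero with the width of the tube. So no critical points are created. The bound $|\nabla F|\le C\iota$ persists, with a larger constant. Treat all edges in this way, using disjoint tubes.

At the point $z$ we have $q\ne0$, and $\mathbf n$ is not parallel to $(1,1)$. So now $h_1\ne h_2$ at $z$. Both components of $b^*(z)$ are non-zero. By (6), the edge is not an orbit of the other flow.

*Step 3: removing other connections.* Let $Z$ be the union of the edges and the critical points. Suppose that a branch $\gamma$ of one of the flows converges to a saddle but is not an edge of that flow's tree. By Step 2, $\gamma$ is not contained in $Z$. Choose $g$ as in Section 5.1, supported near a point of $\gamma\setminus Z$ and away from $Z$.

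Take a regular level curve of $F$ that is crossed by $\gamma$ and lies below the support of $g$. Only finitely many of its points flow to saddles, and they do not move when $sg$ is added to $H$. The crossing point of $\gamma$ moves with non-zero derivative in $s$. So for small $s\neq0$ the branch converges to $p_0$.

Convergence of a branch to $p_0$ persists under small perturbations. We can therefore treat the finitely many branches of both flows one after another. This gives (i).

*Step 4: a polynomial Hamiltonian.* For each edge $e$, take a small transversal to it. Let $\Sigma_e(H)$ be the signed distance on that transversal between the relevant unstable and stable separatrices, for the flow to which $e$ belongs. These are $C^1$ functions near our $H$ in $C^3(I)$, and they vanish at $H$.

By Section 5.1 there are functions $g_e$, each supported away from the other edges, for which the matrix $(D\Sigma_e[g_{e'}])$ is diagonal and invertible. It stays invertible when the $g_e$ are replaced by close polynomials $P_e$. Let $H'$ be a polynomial close to $H$ in $C^3$. The implicit function theorem gives small numbers $s_e$ such that all $\Sigma_e$ vanish at $H'+\sum_es_eP_e$. All the other required properties are open, so this polynomial has them. $\Box$

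### 5.3. Proof of Theorem 1

Let $\tau=\delta/4$. Choose $J\ge1$ so that both profiles are at most $\delta/2$ at $J\tau$. Choose an integer $m\ge4$ with $J2^{-m}\le\delta/2$.

For a profile $\Psi$ and $1\le j<J$, let $q_j$ be $\Psi(j\tau)/\Psi((j-1)\tau)$ rounded down to a multiple of $2^{-m}$, with $0/0=0$. Put $q_J=0$.

We build a tree in stages. A stage is a complete binary tree with $m$ levels of vertices, so it has $2^m$ outgoing branches at the bottom. In each copy of stage $j$, attach $2^mq_j$ of these branches to separate copies of stage $j+1$. The other branches will lead to $p_0$.

Let $V_v$ be the number of vertices visited by the random walk from $v$. The product of the unrounded ratios telescopes, so for all integers $k\ge0$,
$$\mathbb P\{V_{\rm root}>km\}\ge\Psi(k\tau)-\delta .$$
If $v$ lies in stage $j$ and $V_v>(k+1)m$, the walk must survive the ends of stages $j+1,\dots,j+k$. Submultiplicativity now gives
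$$\mathbb P\{V_v>(k+1)m\}\le\frac{\Psi((j+k)\tau)}{\Psi(j\tau)}\le\Psi(k\tau).$$
(If $\Psi(j\tau)=0$ and $k\ge1$, the probability is zero.)

Apply Proposition 10 to the trees built from $\Psi_M$ and $\Psi_G$, with $\eta=1/J$ and $\mu\le1/R_0$. Define $\Theta$ by $2\Theta=m/(\tau\mu)$. Fix one sampler. Since $V_v\le Jm$,
$$\Big|\frac{S_v}{2\Theta}-\frac{\tau V_v}m\Big|\le\tau\qquad\text{for }v\text{ in its tree}.$$
Both branches of every other saddle lead to $p_0$, so such a saddle has $S_v\le3/\mu\le2\Theta\tau$. Also $R\le4/\mu\le2\Theta\tau$.

The time $t\Theta n\log n$ is $2\Theta tL$ sweeps. By Proposition 8, the lower limit in (c) is at least
$$\mathbb P\{V_{\rm root}>m(t/\tau+2)\}\ge\Psi(t+3\tau)-\delta .$$
For $t>4\tau$, the upper limit is at most
$$\max_v\mathbb P\{V_v>m(t/\tau-2)\}\le\Psi(t-4\tau).$$
For smaller $t$ the upper bound is trivial. This proves (c). Part (a) comes from Proposition 10, and (b) from Proposition 7. $\Box$

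**Proof of Corollary 3.** Repeat this proof with $\Psi_M(t)=e^{-t}$, with $\mathcal T_G$ empty, and with $\delta$ small. The Metropolis algorithm has no cutoff, and for large $n$ its mixing time is at least $\Theta n\log n$. Its relaxation time is $O(n)$. By Proposition 8, the Gibbs sampler has mixing time at most $\delta\Theta n\log n$.

The Gibbs flow has no connection between saddles. In the plane this is the Morse–Smale condition, so Theorem 2 gives cutoff. The roles of the samplers can be interchanged. $\Box$

## 6. Hamiltonians in general position

We now prove Theorem 2, for arbitrary $d$. For $y\in I$ and integers $k\ge0$, put
$$\psi_k(y)=\max\Big\{|f^ky-p_0|,\ \max_i\prod_{j<k}G_i(f^jy)\Big\}.$$
By (4), this measures the distance of the refined flow from equilibrium. Define
$$T(\varepsilon)=\sup_{B}\ \min_{y\in B}\ \inf\{k:\psi_k(y)<\varepsilon\},\tag{7}$$
where $B$ ranges over the balls of radius $\varepsilon$ in $I$. For the Erdős–Rényi Metropolis chain, the flow is linear and $T(\varepsilon)=2L/(1+\theta)+O(1)$. This agrees with [6, 4].

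In general $T(\varepsilon)\ge cL$, since the $G_i$ are bounded below. Contraction near $p_0$ shows that, for small $a$,
$$\psi_k(y)<a\quad\Longrightarrow\quad\psi_{k+j}(y)\le Cae^{-cj}\ \text{ for all }j\ge0.\tag{8}$$
We extend $f$ smoothly to a neighbourhood of $I$.

### 6.1. Shadowing

**Proposition 11.** *If the flow is Morse–Smale, there are $c_0,w_*,C>0$ with the following property. Let $z_0,\dots,z_N\in I$ satisfy $|z_{k+1}-f(z_k)|\le w_k$, where $0<w_k\le w_*$ and $|\log(w_{k+1}/w_k)|\le c_0$. Then there is a point $y$ with $|f^ky-z_k|\le Cw_k$ for all $k\le N$.*

**Proof.** Along an orbit $(y_k)$, consider covectors satisfying $\xi_k=Df(y_k)^{\mathsf T}\xi_{k+1}$. We claim that there is an $m_0$ such that, on every orbit segment in $I$ indexed by $|k|\le m_0$,
$$\max_{|k|\le m_0}|\xi_k|\ge2|\xi_0|.\tag{9}$$
Otherwise compactness gives a non-zero bounded solution along a complete orbit, which runs from a critical point $p$ to a critical point $q$. The pairing of $\xi_k$ with a solution of the linearized equation is constant. So $\xi_0$ annihilates the tangent spaces of both $W^u(p)$ and $W^s(q)$. This contradicts transversality.

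On a longer segment $|k|\le m$, apply (9) repeatedly until an index within $m_0$ of an endpoint is reached. This takes at least $m/m_0-1$ doublings. For a large fixed $m$ we get $|\xi_0|\le\frac18(|\xi_{-m}|+|\xi_m|)$.

Let $A_k=(w_k/w_{k+1})Df(z_k)$. Take any $\xi_1,\dots,\xi_N$, extended by zero, and put $\zeta_k=\xi_k-A_k^{\mathsf T}\xi_{k+1}$. If $c_0$ and $w_*$ are small, continuity gives
$$|\xi_k|\le\tfrac14(|\xi_{k-m}|+|\xi_{k+m}|)+C\sum_{|j-k|\le m}|\zeta_j|.$$
When the window extends beyond $[0,N]$, it contains a zero covector, and the bound follows from the uniform invertibility of the $A_j$. Summing over $k$ gives $\|\xi\|_1\le C\|\zeta\|_1$. By duality, the system $v_{k+1}-A_kv_k=g_k$ always has a solution with $\|v\|_\infty\le C\|g\|_\infty$.

The sequence $z_k+w_kv_k$ is an orbit exactly when
$$v_{k+1}-A_kv_k=\frac{f(z_k)-z_{k+1}}{w_{k+1}}+\mathcal N_k(v_k).$$
The remainder $\mathcal N_k$ vanishes at zero and has Lipschitz constant $O(w_*)$ on bounded sets. Successive approximation gives a bounded solution when $w_*$ is small. $\Box$

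### 6.2. Stability of the deterministic time

We use the following form of the Remez inequality [5]. For a non-zero polynomial $P$ of degree less than $\ell$ on the unit cube, the set $\{|P|\le\eta\sup|P|\}$ has volume at most $C_{\ell,d}\,\eta^{1/\ell}$.

**Proposition 12.** *Fix $\kappa,C_1>0$. There is an integer $N$ with the following property. Let $t\le C_1L$ be a multiple of $N$, and let $Y$ be uniform on a cube $Q\subset I$ of side $\rho\le\varepsilon$. With probability $1-o(1)$, uniformly in $Q$ and $t$,*
$$\psi_t(y'')\ge\varepsilon^\kappa\psi_t(y')-\varepsilon^2\qquad\text{for all }y',y''\in B(Y,\rho\varepsilon^\kappa).$$

**Proof.** Choose $N\ge4C_1/\kappa$. Let $\Lambda\ge1$ bound the Lipschitz constants of $\varphi_s$ for $s\le N$. Choose an integer $\ell\geq2$ with $2^{\ell-1}\ge\Lambda$ and $\ell\ge9/\kappa$. Next choose a small constant $\zeta$, and then a small constant $a$, as specified below.

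We construct nested dyadic subcubes $Q=Q_0\supset Q_1\supset\cdots$ containing $Y$. Let $g_k$ be the map $f^{Nk}$ on $Q_k$, with the domain rescaled to the unit cube. We maintain the bounds
$$\operatorname{osc}g_k\le a,\qquad\|D^\ell g_k\|_\infty\le\zeta a .$$
They hold for $k=0$. By Taylor's formula, they imply that all derivatives of $g_k$ of orders $1,\dots,\ell$ are at most $C_\ell a$. The chain rule then gives, for small $a$,
$$\|D^\ell(f^N\circ g_k)\|_\infty\le\Lambda\zeta a+Ca^2\le2\Lambda\zeta a .$$

Halve $Q_k$ once, keeping the subcube $Q'$ that contains $Y$. This restores the bound on the $\ell$-th derivative. If the oscillation of $f^{N(k+1)}$ on $Q'$ is at most $a$, set $Q_{k+1}=Q'$. Otherwise call the step a *tear*, and halve a bounded number of further times to restore the oscillation bound.

At a tear, the rescaled map is within $C_\ell\zeta a$ of a polynomial with oscillation at least $a/2$. Given $Q'$, the point $Y$ is uniform on it. For small $\zeta$, the Remez inequality shows that, with conditional probability at least $1/2$, the point $f^{N(k+1)}Y$ is at distance more than $\zeta a$ from every critical point. Since $F$ decreases, an orbit has at most $K=K(\zeta a)$ such times. So the expected number of tears is at most $2K$.

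Thus, with probability $1-o(1)$, the cube $Q_{t/N}$ has side at least $\rho\varepsilon^{\kappa/3}$. Any two orbits from this cube stay within $\Lambda a$ of each other up to time $t$. For small $a$, their products of the $G_i$ therefore differ by a factor of at most $e^{C\Lambda at}\le\varepsilon^{-\kappa}$.

Subdivide further by a factor of about $\varepsilon^{\kappa/3}$. On the resulting cube, of side at least $\rho\varepsilon^{2\kappa/3}$, we have $f^t-p_0=P+O(\varepsilon^3)$ for a polynomial $P$ of degree less than $\ell$. With probability $1-o(1)$, the ball $B(Y,\rho\varepsilon^\kappa)$ lies in this cube and $|P(Y)|\ge\sup|P|/L$. On the ball, $P$ varies by at most $C\varepsilon^{\kappa/3}\sup|P|$. Hence $|f^ty''-p_0|\ge\frac12|f^ty'-p_0|-\varepsilon^2$. $\Box$

### 6.3. Lower bound

Fix a small $\kappa>0$ and put $m=\lfloor3\kappa L/c_0\rfloor$. Let $t<T(\varepsilon)$ be an integer with $t\le L^2$. There is a ball $B(y,\varepsilon)\subset I$ on which $\psi_t\ge\varepsilon$. Start the chain at a lattice point nearest to $f^my$.

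Apply Proposition 11 to the sequence $y,fy,\dots,f^{m-1}y,U_0,U_1,\dots$ with weights $L\varepsilon\min\{1,e^{c_0(k-m)}\}$. We obtain a point $y'\in B(y,\varepsilon)$ with $|f^{m+k}y'-U_k|\le CL\varepsilon$. By (8), $\psi_{t-j}(y')\ge\varepsilon^{1-\kappa}$ for $j=\lceil C\kappa L\rceil$.

For the refined chain, (4) and Proposition 4(i) give
$$W_{i,s}=\prod_{k<s}G_i(U_k)+O(L\varepsilon).\tag{10}$$
Omitting the first $m$ factors of a product of the $G_i$ only increases it. So at time $s=t-j-m$, provided this is non-negative, we have $|U_s-p_0|+|W_s|\ge\varepsilon^{1-\kappa}/2$ with overwhelming probability. Proposition 5(i) gives $D_n(s)\to1$.

Comparing with Proposition 7, we see that $T(\varepsilon)=O(L)$. We may therefore take $t=T(\varepsilon)-1$, and obtain
$$D_n(T(\varepsilon)-C\kappa L)\to1 .$$

### 6.4. Upper bound

After one sweep, we may assume that $U_0=u\in I_0$. Take $N$ from Proposition 12, and let $t$ be the first multiple of $N$ above $T(\varepsilon)+m$. We claim that, with probability $1-o(1)$,
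$$|U_t-p_0|+\max_i\prod_{1\le k<t}G_i(U_k)\le\varepsilon^{1-2\kappa}.\tag{11}$$

Let $y$ be uniform on the cube of side $\varepsilon^{1+\kappa}$ centred at $u$, independently of $U$. Let $U^y$ be the coupled chain started at a lattice point nearest to $y$. The event (11) depends only on times $k\ge1$. By Proposition 4(iii), it suffices to prove it for $U^y$.

For small $\kappa$, Proposition 4(ii) and induction show that, for $k\le m$,
$$|U_k^y-U_k|\le\varepsilon^{9/10},\qquad|e_k^y-e_k|\le\varepsilon^{6/5}.$$
By Proposition 11, there is a point $z$, depending only on $U_0,\dots,U_m$, whose orbit shadows this sequence within $CL\varepsilon$. Define
$$z_0=Y:=y+z-u,\qquad z_k=U_k^y+f^kz-U_k\ \ (1\le k\le m),\qquad z_k=U_k^y\ \ (k>m).$$
Given $U$, the point $Y$ is uniform on a cube of side $\varepsilon^{1+\kappa}$. For $k<m$, Taylor's formula gives
$$|z_{k+1}-f(z_k)|\le|e_k^y-e_k|+C|U_k^y-U_k|\,|f^kz-U_k|+C\varepsilon^2\le2\varepsilon^{6/5}.$$
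The later errors are at most $CL\varepsilon$. Apply Proposition 11 with weights $CL\varepsilon\min\{1,e^{c_0(k-m)}\}$. This gives a point $y'$ with
$$|y'-Y|\le CL\varepsilon^{1+3\kappa},\qquad|f^ky'-U_k^y|\le CL\varepsilon\quad(k\le t).$$

Suppose that (11) fails for $U^y$. Then $\psi_t(y')\ge c\varepsilon^{1-2\kappa}$. Outside an event of probability $o(1)$, Proposition 12 implies that $\psi_t\ge c\varepsilon^{1-\kappa}$ on all of $B(Y,\varepsilon^{1+2\kappa})$.

Now take any $y_1\in B(f^mY,\varepsilon)$. The sequence $Y,\dots,f^{m-1}Y,y_1,fy_1,\dots$ has a single error, of size at most $\varepsilon$. Shadow it with weights $C\varepsilon e^{-c_0|k-m|}$. The shadowing point lies in $B(Y,\varepsilon^{1+2\kappa})$, and it follows that $\psi_{t-m}(y_1)\ge c\varepsilon^{1-\kappa}$. By (8), $\psi_k(y_1)\ge\varepsilon$ for all $k\le t-m$.

This holds on a whole ball of radius $\varepsilon$. So $T(\varepsilon)>t-m$, contrary to the choice of $t$. The claim is proved.

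By (10), (11) and Proposition 5(iii), $D_n(T(\varepsilon)+C\kappa L)\to0$. Here and in the lower bound, $C$ does not depend on $\kappa$. Since $T(\varepsilon)\asymp L$, letting $\kappa\to0$ proves cutoff.

### 6.5. Genericity

A degenerate critical point or a non-transversal intersection carries a non-zero bounded adjoint solution, which violates (9). So the condition in Theorem 2 is equivalent to (9) holding for some $m_0$, with a strict inequality when $\xi_0\ne0$. This is an open condition.

For density, first add a small linear function to $H$ so that all critical points are non-degenerate. This is possible by Sard's theorem. Let $g_1,g_2,\dots$ be smooth functions, compactly supported in the open cube away from the critical points, whose multiples are $C^1$-dense among such functions. Scale them so that $|\nabla g_j|\le|\nabla F|/2$ and $\|g_j\|_{C^j}\le1$. For small $s\in\ell^1$, the Hamiltonian $H+\sum_js_jg_j$ is smooth and has the same critical points and Hessians.

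For critical points $p\ne q$, consider the map $(s,z,z')\mapsto z-z'$, where $z\in W_s^u(p)$ and $z'\in W_s^s(q)$. Suppose that its derivative at a zero is not onto. A covector annihilating the image gives an adjoint solution, normal to the connecting orbit, with $\mathcal M(g_j)=0$ for all $j$. This contradicts Section 5.1.

So zero is a regular value. By the Sard–Smale theorem [20], the regular values of the projection from the zero set to $s$ form a residual set. For these $s$, the manifolds $W^u_s(p)$ and $W^s_s(q)$ are transversal. There are finitely many pairs $p,q$, so the proof of Theorem 2 is complete. $\Box$

## 7. Hamiltonians varying with $n$

**Theorem 13.** *Let $\Psi_M,\Psi_G$ be profiles and let $\theta\in(0,1)$. There are polynomial Hamiltonians $H_n$ on two blocks, with $h_i\to\log\theta$ uniformly, and times $s_n$ with the following properties. Both samplers have $t_{\rm rel}=o(s_n)$. For $*\in\{M,G\}$,*
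$$d_n^*(\lfloor ts_n\rfloor)\to\Psi_*(t)$$
*at every continuity point $t>0$ of $\Psi_*$.*

**Proof.** Apply Theorem 1 with $\delta=1/k$ to obtain $H^{(k)}$ and $\Theta_k$. Choose an increasing sequence $(N_k)$ so that two conditions hold for $H^{(k)}$ when $n\ge N_k$. First, both relaxation times are at most $\Theta_kn\log n/k$. Second, the bounds in (c) hold up to an error $1/k$ at all times $t=j/k$ with $j\le k^2$.

For $N_k\le n<N_{k+1}$, take $H_n=H^{(k)}$ and $s_n=\Theta_kn\log n$. The monotonicity of $d_n^*$ gives the result. $\Box$

**Remark 14.** Together with (1), this characterizes the pairs of limiting curves that decay to zero on a time scale much longer than the relaxation time. Taking $\Psi_M=\mathbf 1_{[0,1)}$ and $\Psi_G=\mathbf 1_{\{0\}}$ gives $t^M_{\rm mix}/t^G_{\rm mix}\to\infty$, and the reverse is equally possible. Yet in Theorem 13 the ratio of the two samplers' flip probabilities converges uniformly to $(1+\theta)/2$. This is the constant at which Barta's identity makes them the same chain up to laziness.
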